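# Multi-Class Classification from Data of Unknown Classes with Confidences

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a multi-class classifier be trained on confidence data from some of the classes if nobody tells us *which* classes they are? Subset Confidence (Sub-Conf) classification needs the sampled subset but not the class priors. We show that the priors can replace the subset, and we determine the price. If the sampled classes have total prior probability at least $e^{-\kappa}$, then under bounded class-wise overlap the minimax estimation error for a finite model $\mathcal G$ is of order $\sqrt{(\log|\mathcal G|+\kappa)/n}$. The rate does not depend on the number of classes $K$, although there are $2^K$ subsets, and it needs no rank, sparsity, or realizability condition. The upper bound extends to infinite models. For large label sets, we also prove that every method that estimates importance weights without looking at the model has worst-case error $\Omega((\kappa/n)^{1/4})$. Our method avoids this barrier by testing candidate subsets against a tree of control variates learned online from the model's losses.

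## 1 Introduction

Weakly supervised learning replaces fully labeled samples with data that are easier to collect. In confidence-based learning, some classes are never sampled, and each collected instance carries its class-posterior probabilities. Ishida et al. [1] introduced this setting for two classes. Cao et al. [2] extended it to $K$ classes, with data from a single class (SC-Conf) or from a subset $\mathcal Y_s$ (Sub-Conf). Their method needs neither the labels of the instances nor the class priors.

It does need $\mathcal Y_s$, since each loss is divided by the total confidence of that subset. In the weather example of [2], the sample is restricted because sensors fail under some weather types. With a fine-grained list of types, we may not know under which ones the sensors fail, and the sample has no labels to tell us. The overall frequency of each type, however, is often on record.

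This paper studies **Sub-Conf classification with an unknown subset**. Identifying the subset appears expensive: describing half of $K$ equally likely classes takes about $K$ bits. We show that for learning, the cost is only $\log(1/\pi_{\mathcal Y_s})$, where $\pi_{\mathcal Y_s}$ is the prior probability of the subset. In this example the cost is one bit.

The contributions are as follows.

- We give a test on candidate subsets and prove that Sub-Conf classification with *any* accepted subset has an $O_p(1/\sqrt n)$ estimation error bound that is free of $K$ (Theorems 1 and 2). Unknown sampling proportions are also allowed.
- We prove that the extra term $\sqrt{\kappa/n}$ is unavoidable for every $3\le\kappa\le n$ (Theorem 3).
- We prove that the best rate for model-independent weights is $(\kappa/n)^{1/4}$ once $\kappa\ge40\log n$ (Proposition 2 and Theorem 4).

## 2 Related Work

**Confidence-Based Classification.** The risk estimators in [1, 2], and their unified treatment in [3], take the sampled classes as known. We keep the estimator of [2] and study how to choose its denominator.

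**Label Shift.** Our sample is a label-shifted version of the population, so its class proportions can be estimated by maximum likelihood [4] or moment matching [5]. The root-$n$ guarantees in [5, 6] scale inversely with the smallest singular value of a $K\times K$ matrix, which may be zero here. Without such a condition, the classical rate for estimation over a convex hull is a fourth root [7]. Proposition 2 is a bound of this known type, and Theorem 4 shows that a better analysis of these methods cannot improve it.

**Debiased Weighting.** Mixture components are standard control variates in importance sampling [8]. Wang and Shah [9] obtain root-$n$ inverse propensity weighting with an unrestricted outcome. They assume a logistic propensity with $o(\sqrt n/\log p)$ nonzero coefficients among $p$, and they observe the covariates of unselected units. For partially linear models, Bradic et al. [10] obtain root-$n$ rates when an approximate sparsity index exceeds $1/2$. At index $1/2$ they prove a $\sqrt{\log p/n}$ lower bound, the closest precedent for Theorem 3. A general convex hull guarantees only index $1/2$. We prove a matching upper bound at this boundary for weights that are nonlinear in the parameter, with no unselected units, and with $\kappa$ in place of the log-dimension.

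**Online Learning and Higher-Order Corrections.** We use the $\mathrm{EG}^{\pm}$ algorithm [11] and a PAC-Bayesian change of measure [12]. That online residuals are nearly orthogonal to the features is the theme of gradient equilibrium [13], and the use of such orthogonality against unknown shifts appears in [14]. Our recursion is related to higher-order influence functions [15] and sampled Neumann series [16]. To our knowledge, the symmetric two-candidate recursion and its analysis are new.

## 3 Sub-Conf Classification with an Unknown Subset

### 3.1 Formulation and Risk Estimators

Let $p(x,y)$ be a density on $\mathcal X\times[K]$, with priors $\pi_y>0$ and confidences $r^y(x)=p(y|x)$. The loss $\ell$ takes values in $[0,1]$, and $R(g)=\mathbb E_{p(x,y)}[\ell(g(x),y)]$. A learner outputs $\hat g\in\mathcal G$, and its *estimation error* is $R(\hat g)-\inf_{g\in\mathcal G}R(g)$.

The learner knows $\pi$ and observes $\{(x_t,r(x_t))\}_{t=1}^n$, $n\ge2$, where the $x_t$ are i.i.d. from
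$$q(x)=\sum\nolimits_y\alpha_y\,p(x|y).$$
The probability vector $\alpha$ is **unknown**. Sub-Conf data correspond to $\alpha=\pi(\cdot\,|\mathcal Y_s)$, for which $\mathrm{KL}(\alpha\|\pi)=\log(1/\pi_{\mathcal Y_s})$.

**Assumption 1.** For known constants $B\ge1$ and $\kappa\ge0$, we have $p(x|y)\le Bq(x)$ for all $x,y$, and $\mathrm{KL}(\alpha\|\pi)\le\kappa$.

The choice $\kappa=\log(1/\min_y\pi_y)$ is always valid. For SC-Conf data with balanced classes, the condition $r^{y_s}\ge C_r$ of [2] gives $B=1/C_r$.

Let $M(x)=\max_y r^y(x)/\pi_y\ge1$, and define the observable quantities
$$\psi_y(x)=\frac{r^y(x)}{\pi_yM(x)}\in[0,1],\qquad f_g(x)=\frac{1}{M(x)}\sum_y r^y(x)\ell(g(x),y)\in[0,1].$$
Write $\psi_\lambda=\sum_y\lambda_y\psi_y$ for $\lambda\in\mathbb R^K$, and $W_\lambda=1/\psi_\lambda$. Since $p(x|y)=\psi_y(x)M(x)p(x)$, we have $q=\psi_\alpha Mp$. The overlap condition says that $\psi_\alpha\ge1/B$ wherever $p(x)>0$. Therefore
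$$\mathbb E_q[\psi_yW_\alpha]=1\quad\text{for all }y,\qquad \mathbb E_q[f_gW_\alpha]=R(g).\tag{1}$$

We identify a function with its values on the sample, and put $\langle a,b\rangle=\frac1n\sum_ta_tb_t$ and $\|a\|^2=\langle a,a\rangle$. The set of *candidates* is
$$\mathcal A=\{\text{probability vectors }\lambda:\ \mathrm{KL}(\lambda\|\pi)\le\kappa,\ \ \psi_\lambda(x_t)\ge1/B\text{ for all }t\}.$$
It is convex and compact, and it contains $\alpha$ almost surely. Each candidate gives a risk estimator
$$\hat R_\lambda(g)=\langle f_g,W_\lambda\rangle .$$
For $\lambda=\pi(\cdot\,|S)$, this is exactly the Sub-Conf estimator of [2] with subset $S$.

### 3.2 Necessity of the Priors and of Class-Wise Overlap

The priors cannot be dropped. Nor can class-wise overlap be weakened to a lower bound on the total confidence of the subset, if the rate is to be free of $K$.

**Proposition 1.** *For every $n$, in each of the following cases there is a family of Sub-Conf problems with $|\mathcal G|=2$ on which every learner has worst-case expected estimation error at least $1/24$.*

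*(a) Assumption 1 holds with $B=2$ and $\kappa=1$, but $\pi$ is unknown.*

*(b) The priors are known, $\pi_{\mathcal Y_s}=1/2$, and $p(y\in\mathcal Y_s|x)\ge1/4$, but $B$ and $K$ are unrestricted.*

The proof is in Appendix A.

### 3.3 A Model-Independent Baseline

The obvious method estimates $\alpha$ by maximum likelihood and then trains any model with the resulting weights.

**Proposition 2.** *Under Assumption 1, let $\tilde\lambda$ maximize $\sum_t\log\psi_\lambda(x_t)$ over $\mathcal A$. With probability at least $1-\delta$, for all classifiers $g$,*
$$|\hat R_{\tilde\lambda}(g)-\hat R_\alpha(g)|\le B^{3/2}\Big(\frac{\kappa+\log(1/\delta)}{2n}\Big)^{1/4}.$$

The proof is in Appendix B. The next section improves the exponent to $1/2$.

## 4 Model-Aware Method for an Unknown Subset

Assumption 1 is in force throughout this section.

### 4.1 Online Control Variates

By (1), every linear combination of the $\psi_y$ has a known mean under the correct weights. We fit such combinations online, so that the mean remains known conditionally on the past.

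Fix $\eta=1/(2B^2)$. The *filter with radius $C$* takes a real sequence $a=(a_t)_{t\le n}$ and computes, for $t=1,\dots,n$,
$$G_{t,y}=\frac\eta C\sum_{i<t}e_i\psi_y(x_i),\qquad \beta_{t,y}=\frac{C\,\pi_y\sinh G_{t,y}}{\sum_{y'}\pi_{y'}\cosh G_{t,y'}},$$
$$h_t=\psi_{\beta_t}(x_t),\qquad e_t=a_t-h_t,\qquad \mu_t=\sum\nolimits_y\beta_{t,y}.$$
Let $\bar\mu=\frac1n\sum_t\mu_t$. This is $\mathrm{EG}^\pm$ [11], and its regret bound can be written as follows.

**Lemma 1.** *For every input $a$ and every $\lambda\in\mathcal A$,*
$$|\langle e,\psi_\lambda\rangle|\le\frac{\|a\|^2-(1-\eta)\|e\|^2-\|h\|^2}{2C}+\frac{2B^2C(\kappa+\log2)}{n}.$$

With $C$ of order $\sqrt n$, the residual is orthogonal to every $\psi_\lambda$ up to $O(1/\sqrt n)$. This holds however poorly the $\psi_y$ approximate $a$.

### 4.2 Formulation of the Test

Suppose we want two candidates $\lambda,\lambda'$ to agree on the weighted mean of a function $f$. Run the filter on $f$ and write
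$$f=h+\psi_\lambda\psi_{\lambda'}\,e+(1-\psi_\lambda\psi_{\lambda'})\,e .$$
Agreement on the first term can be tested, because both means should be close to $\bar\mu$. Agreement on the second term follows from Lemma 1, because $\psi_\lambda\psi_{\lambda'}(W_\lambda-W_{\lambda'})=\psi_{\lambda'}-\psi_\lambda$. The third term is a contraction of $e$, so we repeat the argument on it.

The third term depends on the candidates, but it is an average of $(1-\psi_y\psi_{y'})e$ over *one pair of labels* $(y,y')\sim\lambda\otimes\lambda'$. Each repetition therefore costs $2\kappa$ in relative entropy, and no subset ever has to be described.

Formally, fix $\delta\in(0,1)$ and a finite family $\mathcal F$ of *probes*, which are functions of the record $(x,r)$ chosen before seeing the data. Each probe has a scale $\sigma_f>0$ with $|f|\le\sigma_f$, and a cost $L_f$, where $\sum_fe^{-L_f}\le1$. Put
$$J=\lceil2B^2\log n\rceil,\qquad \Lambda_f=L_f+\log\frac4\delta+4B^2(\kappa+1),\qquad C_j=(1-\eta)^j\frac{\sigma_f}{3B^2}\sqrt{\frac n{\Lambda_f}}.$$

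Each probe has its own tree. A node $v$ of depth $|v|=j\le J$ is a sequence of $j$ label pairs, and $\pi(v)$ is the product of the priors of its $2j$ labels. The root has input $a^\emptyset=f$. A node of depth $j<J$ runs the filter with radius $C_j$ on its input $a^v$, obtains $h^v,e^v,\bar\mu^v$, and gives its children the inputs
$$a^{v(y,y')}=(1-\psi_y\psi_{y'})\,e^v.\tag{2}$$
For $\lambda\in\mathcal A$, define
$$Z^{f,v}(\lambda)=\frac{n}{2B^2C_j}\Big(\big|\langle h^v,W_\lambda\rangle-\bar\mu^v\big|-\frac{\|h^v\|^2}{2C_j}\Big),$$
$$T(\lambda)=\sum_{f\in\mathcal F}\ \sum_{j<J}\ \sum_{|v|=j}e^{-L_f}\,2^{-j-2}\,\pi(v)\,e^{Z^{f,v}(\lambda)}.$$
We call $\lambda\in\mathcal A$ **accepted** if $T(\lambda)\le1/\delta$.

The tree also yields a direct estimator. Set $V^v=0$ at depth $J$, and recursively
$$V^v=\bar\mu^v+\min_{\nu\in\mathcal A}\max_{\nu'\in\mathcal A}\sum_{y,y'}\nu_y\nu'_{y'}V^{v(y,y')},\qquad \hat V(f)=V^\emptyset.\tag{3}$$

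**Theorem 1.** *The true $\alpha$ is accepted with probability at least $1-\delta$. Moreover, for every sample, every accepted $\lambda$, and every $f\in\mathcal F$,*
$$\big|\langle f,W_\lambda\rangle-\hat V(f)\big|\le3B^2\sigma_f\sqrt{\Lambda_f/n}.$$

Lemma 1 and Theorem 1 are proved in Appendix C.

### 4.3 Estimation Error Bound

Our method takes any accepted $\hat\lambda$ and returns a minimizer $\hat g$ of $\hat R_{\hat\lambda}$ over $\mathcal G$, which we assume exists. If no candidate is accepted, the output is arbitrary. For Sub-Conf data, the search may be restricted to vectors $\pi(\cdot\,|S)$. The method is then Sub-Conf classification with an estimated subset.

For an infinite model, let $N(\epsilon)<\infty$ be the size of a smallest $\epsilon$-net of $\mathcal G$ in the distance $\sup_{x,y}|\ell(g(x),y)-\ell(g'(x),y)|$, and let
$$\mathfrak D_n(\mathcal G)=\frac1{\sqrt n}\sum_{i=1}^{\lceil\log_2\sqrt n\rceil}2^{-i}\sqrt{\log N(2^{-i})}.$$

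**Theorem 2.** *(a) For finite $\mathcal G$, use the probes $f_g$ with scale $1$ and cost $\log|\mathcal G|$. With probability at least $1-2\delta$,*
$$R(\hat g)-\min_{g\in\mathcal G}R(g)\le16B^2\sqrt{\frac{\log(4|\mathcal G|/\delta)+4B^2(\kappa+1)}{n}}.$$
*The same bound holds for a minimizer of $\hat V(f_g)$.*

*(b) For general $\mathcal G$, there is a choice of probes such that, with probability at least $1-2\delta$,*
$$R(\hat g)-\inf_{g\in\mathcal G}R(g)\le cB^2\bigg(\mathfrak D_n(\mathcal G)+\sqrt{\frac{\log(1/\delta)+B^2(\kappa+1)}{n}}\bigg),$$
*where $c$ is an absolute constant.*

The proof is in Appendix D. If the loss is Lipschitz in $d$ bounded parameters, then $\mathfrak D_n(\mathcal G)=O(\sqrt{d/n})$, with a constant depending on the Lipschitz constant and the radius. For fixed $B$ and $\kappa$, we thus recover the $O_p(1/\sqrt n)$ rate of [2] without knowing the subset, however large $K$ is.

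**Remark 1.** Computing $\hat V(f)$ takes $K^{O(B^2\log n)}$ filters and bilinear games over the convex set $\mathcal A$. This number is quasi-polynomial for fixed $B$. Finding an accepted candidate is a nonconvex problem, for which we claim no efficient algorithm.

## 5 Lower Bounds

In this section, $c>0$ and $n_0$ are absolute constants. A *hard family* is a family of Sub-Conf problems with a common $K$ and $\pi$, satisfying Assumption 1 with $B=3$ and the stated $\kappa$, each with $|\mathcal G|=2$.

**Theorem 3.** *Let $3\le\kappa\le n$. There is a hard family, with the 0-1 loss and a common model $\mathcal G$, such that every learner has estimation error at least $c\sqrt{\kappa/n}$ with probability at least $1/4$ on some member.*

The proof is in Appendix E, which also reduces the classical $\sqrt{\log|\mathcal G|/n}$ lower bound to our setting. Fix $B\ge3$ and a small constant failure probability, and take the worst case over label sets and models of a given size. For $3\le\kappa\le n$ and $2\le|\mathcal G|\le2^n$, the minimax estimation error is then
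$$\Theta\Big(\sqrt{(\log|\mathcal G|+\kappa)/n}\Big).$$

The weights in [2] are computed once and serve every model, whereas our test uses $\mathcal G$. This difference is necessary. A *model-independent method* chooses weights $\omega_t\ge0$, not all zero, by any possibly randomized rule that has no access to $\mathcal G$. It then minimizes $\sum_t\omega_t\sum_yr^y(x_t)\ell(g(x_t),y)$ over $\mathcal G$. This covers all methods that first estimate the subset, the class proportions, or the density ratio from the data alone.

**Theorem 4.** *Let $n\ge n_0$ and $40\log n\le\kappa\le n$. There is a hard family such that every model-independent method has estimation error at least $c(\kappa/n)^{1/4}$ with probability at least $c$ on some member.*

The proof is in Appendix F. In this range, Proposition 2 is optimal among model-independent methods, and Theorem 2 improves quadratically on all of them.

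## 6 Conclusion

Sub-Conf classification remains possible at the root-$n$ rate when the class priors are known in place of the subset. The price is an additive $\log(1/\pi_{\mathcal Y_s})$ in the model complexity, and attaining it requires model-dependent weights in general.

The results are theoretical and assume exact confidences and priors. The dependence on $B$ has not been optimized, so the bounds matter most when $K$ is much larger than $B$, as with fine-grained classes that overlap heavily. The optimal power of $B$ and the existence of a polynomial-time method remain open.

## A Proof of Proposition 1

Both parts use the 0-1 loss.

(a) Take two feature values, with confidences $(2/3,1/3)$ and $(1/3,2/3)$. If their probabilities are $(1/3,2/3)$ and $\mathcal Y_s=\{1\}$, then $q$ is uniform, $\pi_1=4/9$, and $p(\cdot|2)=(1/5,4/5)$. So Assumption 1 holds. The mirror problem, with probabilities $(2/3,1/3)$ and $\mathcal Y_s=\{2\}$, generates the same data. The two constant classifiers have risks differing by $1/9$, in opposite directions in the two problems. The average error is therefore $1/18$.

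(b) Take equally likely classes $(j,s)\in[n^2]\times\{\pm1\}$ and features $x=(j,u,z)$ with $u,z\in\{\pm1\}$. Let $r^{(j,s)}(x)=(1+su/2)/2$, with all other confidences zero. Draw independent uniform signs $\sigma$ and $(s_j)$. Under $p$, let $(j,u)$ be uniform and $\mathbb E[z|j,u]=\sigma(2s_ju-1)/3$. The subset $\mathcal Y_s=\{(j,s_j)\}_j$ has the stated properties.

Under $q$, given $j$, the means of $u$, $z$, and $uz$ are $s_j/2$, $0$, and $\sigma s_j/2$. Averaged over $s_j$, the pair $(u,z)$ is thus uniform. With probability at least $1/2$ the sampled indices $j$ are distinct, and then the data are independent of $\sigma$. The classifiers $(j,\pm uz)$ have accuracies $\frac12\pm\frac14\mathbb E_pz=\frac12\mp\frac\sigma{12}$. The average error is at least $\frac12\cdot\frac12\cdot\frac16$. ∎

## B Proof of Proposition 2

We use the Donsker–Varadhan inequality
$$\mathbb E_PF\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^F.\tag{4}$$
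The variable $\psi_yW_\alpha$ lies in $[0,B]$ and has mean $1$. By Hoeffding's lemma, for $\tau>0$,
$$\mathbb E\sum\nolimits_y\pi_ye^{\tau n(\langle\psi_y,W_\alpha\rangle-1)}\le e^{n\tau^2B^2/8}.$$
Apply Markov's inequality and (4), with the best deterministic $\tau$. With probability at least $1-\delta$, every $\lambda\in\mathcal A$ satisfies
$$\langle\psi_\lambda,W_\alpha\rangle\le1+\epsilon,\qquad \epsilon=B\sqrt{(\kappa+\log(1/\delta))/(2n)}.$$
Optimality of $\tilde\lambda$ in the direction of $\alpha$ gives $\langle\psi_\alpha,W_{\tilde\lambda}\rangle\le1$. Adding the two inequalities at $\lambda=\tilde\lambda$ yields $\langle(\psi_\alpha-\psi_{\tilde\lambda})^2,W_\alpha W_{\tilde\lambda}\rangle\le\epsilon$. By Cauchy–Schwarz, $\langle1,|W_{\tilde\lambda}-W_\alpha|\rangle\le B\sqrt\epsilon$. The claim follows from $0\le f_g\le1$. ∎

## C Proof of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Let $\Phi_t=\log\sum_y\pi_y\cosh G_{t,y}$, so that $\Phi_1=0$. Consider the distribution on $(y,s)\in[K]\times\{\pm1\}$ proportional to $\pi_ye^{sG_{t,y}}$. Under it, $s\psi_y(x_t)$ lies in $[-1,1]$ and has mean $h_t/C$. Hoeffding's lemma gives
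$$\Phi_{t+1}-\Phi_t\le\frac{\eta e_th_t}{C^2}+\frac{\eta^2e_t^2}{2C^2}.$$
By (4), $\Phi_{n+1}\ge\frac{\eta n}C|\langle e,\psi_\lambda\rangle|-\kappa-\log2$. Hence
$$|\langle e,\psi_\lambda\rangle|\le\frac{2\langle e,h\rangle+\eta\|e\|^2}{2C}+\frac{C(\kappa+\log2)}{\eta n}.$$
Substitute $2\langle e,h\rangle=\|a\|^2-\|e\|^2-\|h\|^2$ and $1/\eta=2B^2$. ∎

**Proof of Theorem 1.**

*Step 1: the truth is accepted.* Fix a probe and a node of depth $j<J$. By induction on depth and time, $a_t^v$ depends only on the first $t$ records, and $\beta^v_t$ only on the first $t-1$.

Let $\tau=1/(2B^2C_j)$, fix a sign, and put $X_t=\pm\tau h^v_tW_\alpha(x_t)$. Since $\|\beta^v_t\|_1\le C_j$, we have $|X_t|\le1/2$. By (1), the conditional mean of $X_t$ given the past is $\bar X_t=\pm\tau\mu^v_t$. The inequality $e^{x-x^2}\le1+x$ for $|x|\le1/2$ gives
$$\mathbb E\big[e^{X_t-\bar X_t-X_t^2}\,\big|\,\text{past}\big]\le(1+\bar X_t)e^{-\bar X_t}\le1.$$
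Iterate over $t$, use $X_t^2\le\tau^2B^2(h_t^v)^2$, and add the bounds for the two signs. This gives $\mathbb Ee^{Z^{f,v}(\alpha)}\le2$. Thus $\mathbb ET(\alpha)\le1$, and Markov's inequality proves the first claim.

*Step 2: a random path.* From now on, fix the sample, a probe $f$, and an accepted $\lambda$. Assign an arbitrary $\lambda'_v\in\mathcal A$ to each node. Generate a path $v_0=\emptyset,v_1,\dots,v_J$ by appending to $v_j$ a pair drawn from $\lambda\otimes\lambda'_{v_j}$. Write $\mathsf E$ for expectation over this path, and put
$$D_j=\mathsf E\langle a^{v_j},W_\lambda\rangle,\quad A_j=\mathsf E\|a^{v_j}\|^2,\quad E_j=\mathsf E\|e^{v_j}\|^2,\quad H_j=\mathsf E\|h^{v_j}\|^2.$$
By (2), the mean of $a^{v_{j+1}}$ given $v_j$ is $(1-\psi_\lambda\psi_{\lambda'_{v_j}})e^{v_j}$. Therefore
$$D_j-D_{j+1}=\mathsf E\langle h^{v_j},W_\lambda\rangle+\mathsf E\langle e^{v_j},\psi_{\lambda'_{v_j}}\rangle.\tag{5}$$
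We also have $(1-\psi_y\psi_{y'})^2\le1-\psi_y\psi_{y'}$, and $\psi_\lambda\psi_{\lambda'_v}\ge B^{-2}$ on the sample. Hence
$$A_{j+1}\le(1-B^{-2})E_j\le(1-\eta)^2E_j.\tag{6}$$

*Step 3: one level.* By the chain rule, the law of $v_j$ has relative entropy at most $2j\kappa$ with respect to $(\pi(v))_{|v|=j}$. Acceptance gives $\sum_{|v|=j}\pi(v)e^{Z^{f,v}(\lambda)}\le2^{j+2}e^{L_f}/\delta$. Applying (4) to $Z^{f,v}(\lambda)$,
$$\mathsf E\big|\langle h^{v_j},W_\lambda\rangle-\bar\mu^{v_j}\big|\le\frac{H_j}{2C_j}+\frac{2B^2C_j}n\Big(L_f+\log\frac4\delta+2j\kappa+j\log2\Big).$$
Lemma 1 gives
$$\mathsf E\big|\langle e^{v_j},\psi_{\lambda'_{v_j}}\rangle\big|\le\frac{A_j-(1-\eta)E_j-H_j}{2C_j}+\frac{2B^2C_j}n(\kappa+\log2).$$
When these are added, $H_j$ cancels. By (6), $(1-\eta)E_j/C_j\ge A_{j+1}/C_{j+1}$. So (5) yields
$$\big|D_j-D_{j+1}-\mathsf E\bar\mu^{v_j}\big|\le\frac{A_j}{2C_j}-\frac{A_{j+1}}{2C_{j+1}}+\frac{2B^2C_j}n\Big(L_f+\log\frac4\delta+(2j+1)(\kappa+1)\Big).$$

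*Step 4: summation.* We have $\sum_j(1-\eta)^j\le2B^2$ and $\sum_j(2j+1)(1-\eta)^j\le8B^4$. The last terms above therefore sum to at most $4B^4C_0\Lambda_f/n$. At depth $J$ we have $C_J\le C_0/n$, so
$$|D_J|\le B\sqrt{A_J}\le\frac{A_J}{2C_J}+\frac{B^2C_0}{2n}.$$
Telescoping, and using $A_0\le\sigma_f^2$ and $\Lambda_f\ge1$, we obtain
$$\Big|\langle f,W_\lambda\rangle-\mathsf E\sum_{j<J}\bar\mu^{v_j}\Big|\le\frac{\sigma_f^2}{2C_0}+\frac{9B^4C_0\Lambda_f}{2n}=3B^2\sigma_f\sqrt{\Lambda_f/n}.\tag{7}$$

*Step 5: comparison with the game value.* Let $U_v$ be the matrix $(V^{v(y,y')})_{y,y'}$. It is symmetric, because (2) is symmetric in $y,y'$. Hence
$$\min_{\nu\in\mathcal A}\lambda^\top U_v\nu\ \le\ V^v-\bar\mu^v\ \le\ \max_{\nu\in\mathcal A}\lambda^\top U_v\nu.$$
If each $\lambda'_v$ is the maximizer on the right, induction gives $\hat V(f)\le\mathsf E\sum_{j<J}\bar\mu^{v_j}$. If each is the minimizer on the left, it gives the reverse inequality. Since (7) holds for both choices, the second claim follows. ∎

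## D Proof of Theorem 2

By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all probes satisfy
$$|\langle f,W_\alpha\rangle-\mathbb E_q[fW_\alpha]|\le B\sigma_f\sqrt{2(L_f+\log(2/\delta))/n}\le2B^2\sigma_f\sqrt{\Lambda_f/n}.$$
Suppose also that $\alpha$ is accepted. Applying Theorem 1 to $\alpha$ and to $\hat\lambda$ shows that both $\hat V(f)$ and $\langle f,W_{\hat\lambda}\rangle$ lie within
$$8B^2\sigma_f\sqrt{\Lambda_f/n}\tag{8}$$
of $\mathbb E_q[fW_\alpha]$. Part (a) follows from (1), since the estimation error is at most twice the uniform deviation.

For (b), let $i_*=\lceil\log_2\sqrt n\rceil$, and take smallest $2^{-i}$-nets $\mathcal G_i$ for $0\le i\le i_*$, with $\mathcal G_0=\{g_0\}$. The probe at level $0$ is $f_{g_0}$. For $i\ge1$ and $g\in\mathcal G_i$, use the probe $f_g-f_{g'}$, where $g'$ is a nearest point of $\mathcal G_{i-1}$. Give the probes at level $i$ scale $2^{1-i}$ and cost $\log N(2^{-i})+(i+1)\log2$.

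Every $f_g$ is the sum of one probe from each level and a remainder bounded by $n^{-1/2}$. Since the weights are at most $B$, (8) gives
$$\sup_g|\hat R_{\hat\lambda}(g)-R(g)|\le\frac{2B}{\sqrt n}+16B^2\sum_{i=0}^{i_*}2^{-i}\sqrt{\frac{\log N(2^{-i})+i+1+\log(4/\delta)+4B^2(\kappa+1)}n}.$$
Subadditivity of the square root completes the proof. ∎

## E Proof of Theorem 3

### E.1 The Construction

Let $m=\lfloor e^\kappa/4\rfloor$. Since $\kappa\ge3$, we have $m\ge e^\kappa/5$ and $\kappa/3\le\log m\le\kappa$. Fix an integer $k\ge16$ and a number $\epsilon\in[0,1/4]$.

The features are $x=(\xi,z,u)\in\{\pm1\}^{2+km}$. There are two *head* classes $\pm1$, each with prior $1/4$. There are also classes $(i,\pm1)$ for $i\in[km]$, each with prior $1/(4km)$. In every problem the confidences are
$$r^{\pm1}(x)=\frac{1\pm\xi/2}4,\qquad r^{(i,\pm1)}(x)=\frac{1\pm u_i/2}{4km},$$
so they reveal nothing beyond $x$.

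Split $[km]$ into $k$ blocks of size $m$. Let $I$ contain one index from each block, and let $\bar u=\frac1k\sum_{i\in I}u_i$. For $s=\pm1$, define $q_{s,I}$ as follows. The signs $\xi,z$ are independent and uniform. Given them, the $u_i$ are independent, with mean $\epsilon z+sb$ for $i\in I$ and mean $0$ otherwise.

We choose $b$ so that $F(b):=\mathbb E_{q_{+,I}}[(1+\bar u/2)^{-1}]=1$. Let $\gamma=\epsilon^2+1/k\le1/8$. Jensen's inequality gives $F(0)\ge1$. The bound $(1+w)^{-1}\le1-w+2w^2$ for $|w|\le1/2$ gives $F(b)\le1-b/2+(b^2+\gamma)/2$, so $F(2\gamma)\le1$. Hence a root $b\in[0,2\gamma]$ exists.

The map $(z,u)\mapsto(-z,-u)$ exchanges the two values of $s$. So for both signs,
$$p_{s,I}(x)=\frac{q_{s,I}(x)}{1+s\bar u/2}$$
is a probability distribution, and $\bar u$ has mean zero under it. By exchangeability, so does each $u_i$ with $i\in I$. The other $u_i$ and $\xi$ remain uniform. Thus the class priors are as stated.

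For $\mathcal Y_s=\{(i,s):i\in I\}$ we get $p(x|y\in\mathcal Y_s)=q_{s,I}(x)$ and $\pi_{\mathcal Y_s}=1/(4m)\ge e^{-\kappa}$. Also $p(x|y)\le\frac32p(x)\le3q(x)$. Assumption 1 therefore holds with $B=3$.

Given $\zeta:\mathcal X\to[-1,1]$, let $g_\pm(x)$ put probability $(1\pm y\xi\zeta(x))/2$ on the head class $y$. Let $\mathcal G=\{g_+,g_-\}$ and $\ell(g(x),y)=1-g_y(x)$, which is the 0-1 loss when $\zeta$ is sign-valued. Direct calculation gives
$$\sum\nolimits_yr^y(x)\big[\ell(g_-(x),y)-\ell(g_+(x),y)\big]=\zeta(x)/4.\tag{9}$$

### E.2 The Risk Gap

Take $\epsilon^2=(\log m)/(3000n)$, $k=\lceil\epsilon^{-2}\rceil$, and $\zeta=z$. Then $b\le4\epsilon^2\le\epsilon$.

Under $q_{+,I}$, couple the averages $\bar u^+\ge\bar u^-$ corresponding to $z=+1$ and $z=-1$. Then $\mathbb E[\bar u^+-\bar u^-]=2\epsilon$, and
$$(1+\bar u^-/2)^{-1}-(1+\bar u^+/2)^{-1}\ge\tfrac29(\bar u^+-\bar u^-).$$
Thus $\mathbb E_{p_{+,I}}z\le-2\epsilon/9$, and by symmetry $\mathbb E_{p_{-,I}}z\ge2\epsilon/9$. By (9), the better classifier is determined by $s$, and the other has estimation error at least $\epsilon/18$.

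### E.3 Indistinguishability

Draw $I$ uniformly and condition on $(\xi_t,z_t)_{t\le n}$, whose law does not depend on $s$ or $I$. The blocks are then independent. Let $\mathbb E_0$ denote expectation over uniform signs, and put $w^s_t=\epsilon z_t+sb$, so that $|w_t^s|\le2\epsilon$. The data in one block have density
$$\mathcal L_s=\frac1m\sum_{i=1}^m\varphi_{s,i},\qquad\varphi_{s,i}=\prod_t(1+w^s_tu_{t,i}).$$
The squared Hellinger distance for one block satisfies
$$\mathbb E_0\big(\sqrt{\mathcal L_+}-\sqrt{\mathcal L_-}\big)^2\le\mathbb E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_+}\le\sqrt{\mathbb E_0(\mathcal L_+-\mathcal L_-)^4}\,\sqrt{\mathbb E_0\mathcal L_+^{-2}}.$$
By Jensen's inequality,
$$\mathbb E_0\mathcal L_+^{-2}\le\prod_t\frac{1+(w_t^+)^2}{(1-(w^+_t)^2)^2}\le e^{16n\epsilon^2}.$$
The variables $\Delta_i=\varphi_{+,i}-\varphi_{-,i}$ are i.i.d. with mean zero, so $\mathbb E_0(\mathcal L_+-\mathcal L_-)^4\le3\,\mathbb E_0\Delta_1^4/m^2$.

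The $(2,4)$-hypercontractive inequality [17, Chapter 9] states that $(\mathbb E_0\Delta^4)^{1/2}\le\sum_S3^{|S|}\hat\Delta(S)^2$ for any function $\Delta$ of uniform signs with Fourier coefficients $\hat\Delta(S)$. In Euclidean norm, $|w^\pm|^2\le4n\epsilon^2$ and $|w^+-w^-|^2=4nb^2$. Hence
$$\sqrt{\mathbb E_0\Delta_1^4}\le\sum_{d\ge1}\frac{3^d}{d!}\big|(w^+)^{\otimes d}-(w^-)^{\otimes d}\big|^2\le\sum_{d\ge1}\frac{3^dd^2}{d!}\,4nb^2(4n\epsilon^2)^{d-1}\le12nb^2e^{24n\epsilon^2},$$
where the last step uses $d\le2^{d-1}$.

Summing over the $k\le2/\epsilon^2$ blocks, the squared Hellinger distance between the two data laws is at most $700\,n\epsilon^2e^{32n\epsilon^2}/m\le1/4$. Their total variation distance is therefore at most $1/2$. For uniform $(s,I)$, every learner picks the worse classifier with probability at least $1/4$. Since $\epsilon\ge\sqrt{\kappa/(9000n)}$, the theorem follows. ∎

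### E.4 The Term $\log|\mathcal G|$

Let $(\xi,u)$ be uniform and $\mathcal Y_s=[K]$. Add a feature $j\in[d]$, where $(j,z)$ has an arbitrary law independent of $(\xi,u)$. For each $h\in\{\pm1\}^d$, take the classifier $g_+$ with $\zeta=zh_j$. Its risk is $\frac58+\frac14\Pr(h_j\ne z)$. This is agnostic binary classification with VC dimension $d=\log_2|\mathcal G|$. For $n\ge d$, every learner for that problem has worst-case error $\Omega(\sqrt{d/n})$ with constant probability [18, Theorem 5.2].

## F Proof of Theorem 4

Here $c$ denotes positive absolute constants. Hölder's inequality gives
$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}.\tag{10}$$

Use Appendix E.1 with $\epsilon=0$, $s=+1$, and uniform $I$. Let $k$ be the least odd integer that is at least $\max\{19,\sqrt{8n/\log m}\}$. Then $b\le2/k$, $nb^2\le\frac12\log m$, and $k=O(\sqrt{n/\kappa})$. In particular, $k\le n$ for large $n$.

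*The model.* Let $\chi=\operatorname{sign}\bar u$ and $\zeta=\frac12\chi-\frac14(\mathbb E_q\chi+\mathbb E_p\chi)$. Then $\mathbb E_q\zeta=-\mathbb E_p\zeta=\theta$, where
$$\theta=\frac14\mathbb E_q\frac{|\bar u|/2}{1+\bar u/2}\ge\frac{\mathbb E_q|\bar u|}{12}\ge\frac c{\sqrt k}.$$
The last step uses (10), with $\mathbb E_q\bar u^2\ge1/k$ and $\mathbb E_q\bar u^4=O(k^{-2})$. Cauchy–Schwarz against the uniform law gives $|\mathbb E_q\chi|\le\sqrt{(1+b^2)^k-1}\le1/2$. Hence $\operatorname{Var}_q\zeta\ge3/16$.

*The posterior.* Given the data, the indices in $I$ are independent across blocks, and index $i$ has probability proportional to $\varphi_i=\prod_t(1+bu_{t,i})$. Fix a block, a set $S$ of four sample points, and a pattern $w\in\{\pm1\}^S$. The prior probability that the selected coordinate shows $w$ on $S$ is $Q(w)=\prod_{t\in S}(1+bw_t)/2$. The expected absolute difference between its posterior probability and $Q(w)$ equals
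$$\mathbb E_0\Big|\frac1m\sum_{i=1}^m\varphi_i\big(\mathbf 1\{u_{S,i}=w\}-Q(w)\big)\Big|\le\sqrt{\frac{(1+b^2)^n}m}\le m^{-1/4},$$
because the summands are i.i.d. with mean zero under $\mathbb E_0$.

Let $\Gamma$ be the maximum over $S$ of the $L^1$ distance between the posterior and prior laws of $(u_{t,i})_{t\in S,\,i\in I}$. Summing over patterns, blocks, and sets $S$, and using $m\ge n^{40}/5$, we get
$$\mathbb E\Gamma\le16kn^4m^{-1/4}\le24n^{-5}.$$
So for large $n$, we have $\Gamma\le n^{-3}$ with probability at least $1/2$.

*The weights.* Condition on such data and on the method's random seed. Since the method has no access to $\mathcal G$, the weights are now fixed. Normalize them to sum to one, and let $X=\sum_t\omega_t\zeta(x_t)$, which is random only through $I$.

The first four moments of $X$ are within $n^{-3}$ of those of $X'=\sum_t\omega_t\zeta'_t$, where the $\zeta'_t$ are independent copies of $\zeta$ under $q$. With $\varsigma^2=\theta^2+\sum_t\omega_t^2\ge1/n$, we have
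$$\mathbb EX'=\theta\ge c/\sqrt n,\qquad\mathbb EX'^2\ge\tfrac3{16}\varsigma^2,\qquad\mathbb EX'^4=O(\varsigma^4).$$
For large $n$, it follows that $\mathbb EX\ge0$ and $(\mathbb EX^2)^2\ge c\,\mathbb EX^4$. The first inequality gives $\mathbb EX_+\ge\frac12\mathbb E|X|$. By Cauchy–Schwarz and (10),
$$\Pr(X>0)\ge\frac{(\mathbb EX_+)^2}{\mathbb EX^2}\ge\frac{(\mathbb EX^2)^2}{4\,\mathbb EX^4}\ge c.$$

When $X>0$, (9) shows that the method selects $g_+$. Its estimation error is $\theta/4\ge c(\kappa/n)^{1/4}$. This happens with constant probability for uniform $I$, and hence for some fixed $I$. ∎
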